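# Certified Uniform Generalization Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winckelman and Foucart control the uniform error of a model by its training error, through a stability constant $\eta$ of the model class. They ask for a multivariate class whose approximation power scales with the dimension. We construct one from deep ReLU networks on $[0,1]^d$. The targets are compositions of smooth monotone functions along a known tree, with no lower bound on any derivative.

For a balanced binary tree, normalized constituents with Lipschitz gradients, and any $\delta>0$, we use $d^{O(1)}\varepsilon^{-2-\delta}$ data sites, fixed in advance. The class has $\eta=O(d^2)$, fits arbitrary data exactly in polynomial time, and approximates every target uniformly to within $\varepsilon$. No exponent smaller than $2$ is valid for all $d$, and a vector space needs exponential dimension to reach accuracy of order $d^{-2}$. We also prove that $\eta$ must grow at least linearly in $d$: a bounded value forces the curse of dimensionality, even for additive targets.

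**Keywords:** unisolvence, optimal recovery, compositional functions, sparse grids, tractability

## 1 Introduction

Can a deep network be certified at every point of a high-dimensional cube, using an amount of data that is only polynomial in the dimension? We show that it can, for a large nonparametric family of targets, and we quantify the cost.

Let $\mathcal X=[0,1]^d$, fix sites $x^{(1)},\dots,x^{(m)}\in\mathcal X$, and write $\Lambda f=(f(x^{(i)}))_{i=1}^m$. To a class $\Sigma\subset C(\mathcal X)$, Winckelman and Foucart (2026) attach the number

$$\eta:=\sup_{S,Z\in\Sigma,\ S\ne Z}\frac{\|S-Z\|_\infty}{\|\Lambda S-\Lambda Z\|_\infty}.$$

Their Theorem 4 states that, for all $f\in C(\mathcal X)$, $S\in\Sigma$, and $y\in\mathbb R^m$,

$$\|f-S\|_\infty\le(1+\eta)\operatorname{dist}(f,\Sigma)+\eta\|y-\Lambda S\|_\infty+\eta\|y-\Lambda f\|_\infty. \tag{1}$$

They construct a useful class for $d=1$. Their main open problem asks for a multivariate class with five properties: moderate $\eta$ (ideally below $10$), small approximation error, tractable fitting, a full-sized domain, and mild restrictions on the sites. They set vector spaces aside because their approximation power is not expected to scale with $d$.

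We address the problem at that level, asking for a number of sites polynomial in both $d$ and $1/\varepsilon$. Some assumption on $f$ is then unavoidable. We use the one most often invoked to explain the advantage of depth, namely that $f$ is a hierarchical composition of functions of few variables. We require those functions to be monotone.

Theorem 2 gives a class of ReLU networks for which the number of sites, the fitting time, and $\eta$ are all polynomial. If the constituents have $p$ inputs and smoothness $1+\beta$, the number of sites scales essentially like $\varepsilon^{-p/\beta}$, however deep the hierarchy is. A single constituent would need $\varepsilon^{-p/(1+\beta)}$ sites. Theorem 7 shows that the difference is real, so unlimited depth costs exactly one derivative.

Two of the five requested properties have to be relaxed, and we prove this too. A dimension-free rate forces $\eta$ to grow at least linearly in $d$ (Theorem 4), and uniformly random sites do not suffice (Proposition 6).

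## 2 Relation to Other Work

The framework is that of Winckelman and Foucart (2026). A closely related bound for nonlinear classes, with the same stability constant, is due to Cohen et al. (2022).

Mhaskar and Poggio (2016) show that deep networks approximate tree compositions uniformly at a dimension-free rate. This is an existence statement, and does not explain how to find the network from values of $f$. Schmidt-Hieber (2020) obtains dimension-free statistical rates in mean square, for near-minimizers of a non-convex empirical risk. Huang et al. (2026) treat norm-constrained networks. A mean-square bound allows large errors on small sets, which is what (1) is meant to exclude. Juditsky et al. (2009) do use the uniform norm, but for a univariate function of a general $d$-variate one, where the rates depend on $d$.

For ReLU networks with only norm constraints, uniform recovery can require exponentially many samples (Berner et al., 2023). Monotonicity alone does not remove the curse either (Hinrichs et al., 2011). Among recent positive results, Hong et al. (2026) give a stable closed-form ReLU regressor for general Lipschitz targets, a class that is subject to the curse. Grohs and Trödler (2026) prove that $2P+1$ generic samples give $\eta<\infty$ on compact sets of regular tanh networks with $P$ parameters. Their constant comes from compactness, and their algorithms converge locally. We know of no earlier uniform-norm guarantee with polynomial sample size, stability, and running time for nonparametric compositions of growing depth.

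Several ingredients are borrowed. Cohen et al. (2012) sample along the diagonal to recover ridge functions with non-negative weights, and Doerr and Mayer (2021) show that unknown signs bring back the curse. Probing one node of a tree at a time appears in the learning of read-once formulas (Angluin et al., 1993) and in hierarchical cross approximation (Ballani et al., 2013). Both use adaptive queries. Our sites lie on sparse grids (Smolyak, 1963), although our targets lack the mixed smoothness normally used with them. Lemma 9 is in the spirit of the iterative rounding of Beck and Fiala (1981), and our network performs standard max-sum message passing. Theorem 4 is analogous to the trade-off between stability and convergence in Platte et al. (2011).

## 3 Monotone Compositions and the Main Result

Let $T$ be a rooted tree with leaves $1,\dots,d$, where $d\ge2$. Its other nodes, called *gates*, have between $2$ and $p$ children. The *height* $L$ is the largest number of gates on a path from the root to a leaf. There are at most $d-1$ gates, and $L+1\le d\le p^L$.

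**Definition 1** ***Monotone Compositions***
Let $A\ge1$ and $0\le\beta\le1$. To each gate $v$ with children $w_1,\dots,w_k$, assign a $C^1$ function $g_v:[0,1]^k\to[0,1]$ satisfying

$$\partial_jg_v\ge0,\qquad \sum_j\partial_jg_v\le1,\qquad |\partial_jg_v(a)-\partial_jg_v(b)|\le A\|a-b\|_\infty^\beta. \tag{2}$$

Put $u_j(x):=x_j$ at the leaves and $u_v:=g_v(u_{w_1},\dots,u_{w_k})$ at the gates. The class $\mathcal F=\mathcal F(T,\beta,A)$ consists of all resulting functions $f=u_{\rm root}$.

Weighted averages and smoothed maxima and minima are examples of gates. Derivatives may vanish, so one input can switch off the influence of another. The second condition makes every gate, and every composition of gates, $1$-Lipschitz for $\|\cdot\|_\infty$. We relax it in Section 7.

**Theorem 2** ***Main Result: Polynomial Data, Polynomial Time, Polynomial $\eta$***
Fix $p\ge2$, $\beta\in(0,1]$, $A\ge1$, and $\delta>0$, and put $q:=\lceil 3p/(\beta\delta)\rceil$. There is $C=C(p,\beta,A,\delta)$ with the following property. For every tree $T$ as above and every $\varepsilon\in(0,1)$, there are

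$$m\le C^L\varepsilon^{-p/\beta-\delta}$$

explicit sites and a map $y\mapsto S_y$ from $\mathbb R^m$ to ReLU networks such that:

(a) $\Lambda S_y=y$ for every $y$. The size of $S_y$ and the number of arithmetic operations needed to build it are polynomial in $m$.

(b) $\|S_y-S_{y'}\|_\infty\le 8qd\,2^L\|y-y'\|_\infty$ for all $y,y'$. Hence $\Sigma:=\{S_y:y\in\mathbb R^m\}$ has $\eta\le8qd\,2^L$.

(c) $\|f-S_{\Lambda f}\|_\infty\le\varepsilon$ for every $f\in\mathcal F$.

Whenever $L=O(\log d)$, the factors $C^L$ and $2^L$ are polynomial in $d$. For a balanced binary tree, $\eta=O(d^2)$. The bound on $\eta$ never depends on $m$ or $\varepsilon$. Moreover, (1) applies to every continuous target, so the guarantee degrades gradually if $f$ is only close to $\mathcal F$.

The proof occupies Sections 5 to 7. We first explain why the theorem takes this form, using the following test.

**Lemma 3** ***Testing a Class with Two Targets***
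If $\eta<\infty$ and $f_0,f_1$ are both within distance $\varepsilon$ of $\Sigma$, then

$$\|f_0-f_1\|_\infty\le\eta\|\Lambda f_0-\Lambda f_1\|_\infty+2(1+\eta)\varepsilon.$$

**Proof 3** For $\varepsilon'>\varepsilon$, choose $S_0,S_1\in\Sigma$ within $\varepsilon'$ of $f_0,f_1$. Then $\|f_0-f_1\|_\infty\le2\varepsilon'+\eta\|\Lambda S_0-\Lambda S_1\|_\infty\le2\varepsilon'+\eta(\|\Lambda f_0-\Lambda f_1\|_\infty+2\varepsilon')$. Let $\varepsilon'\searrow\varepsilon$. ∎

## 4 Obstructions in High Dimension

The first obstruction applies to every class, whether or not it consists of networks.

**Theorem 4** ***Bounded $\eta$ Forces the Curse of Dimensionality***
For any tree, any $m$ sites, and any $\Sigma\subset C(\mathcal X)$ with $1\le\eta<\infty$,

$$\sup_{f\in\mathcal F}\operatorname{dist}(f,\Sigma)\ \ge\ \frac{m^{-2(1+\eta)/d}}{1280\,(1+\eta)^3}.$$

This holds even if the supremum is restricted to sums of univariate functions.

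**Proof 4** Put $s:=\lfloor d/(1+\eta)\rfloor$ and $J:=\lceil3(1+\eta)m^{(1+\eta)/d}\rceil$. Cut $[0,1]$ into $J$ equal open cells, and choose cells $I_1,\dots,I_d$ independently and uniformly. Since $s+1>d/(1+\eta)$, the probability that some site $x$ has $x_j\in I_j$ for more than $s$ indices is at most

$$m\binom d{s+1}J^{-s-1}\le m\left(\frac{e(1+\eta)}J\right)^{s+1}<1.$$

Fix cells for which this does not happen.

Let $a:=1/(20J^2)$. Let $b_j(t):=a\sin^2(\pi Jt)$ on $I_j$ and $b_j:=0$ elsewhere. Then $|b_j'|\le1/2$, and $b_j'$ is $1$-Lipschitz. Define

$$f_0(x):=\frac1d\sum_j\Big(\frac{x_j}2+\frac{as}{2d}\Big),\qquad f_1(x):=\frac1d\sum_j\Big(\frac{x_j}2+b_j(x_j)\Big).$$

Both belong to $\mathcal F$: use weighted averages as gates, and absorb each univariate summand into the parent of its leaf.

At every site, $|f_1-f_0|\le as/(2d)$. At the center of $I_1\times\dots\times I_d$, the difference is $a-as/(2d)$. If both functions are within $\varepsilon$ of $\Sigma$, Lemma 3 gives

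$$2(1+\eta)\varepsilon\ge a\Big(1-\frac{(1+\eta)s}{2d}\Big)\ge\frac a2.$$

It remains to use $J\le4(1+\eta)m^{(1+\eta)/d}$. ∎

Thus $\eta<10$ rules out any rate faster than $m^{-22/d}$. A rate $m^{-\nu}$, with $\eta$ bounded independently of $m$, requires $1+\eta\ge\nu d/2$. Corollary 13 nearly attains this linear growth.

The next three results are proved in Appendix A. The first shows that vector spaces fail regardless of their value of $\eta$.

**Proposition 5** ***Vector Spaces Need Exponential Dimension***
Let $J\ge2$ be an integer. If every $f\in\mathcal F$ is within distance $(9dJ)^{-2}$ of a vector space $V\subset C(\mathcal X)$, then $\dim V\ge J^d/2-d-1$.

On a balanced tree, accuracy $(18d)^{-2}$ therefore needs about $2^{d-1}$ kernel functions with fixed centers, but only polynomially many sites in Theorem 2.

**Proposition 6** ***The Sites, the Tree, and Monotonicity All Matter***
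In each of the following cases, two targets at uniform distance $1/32$ produce identical data.

1. The targets lie in $\mathcal F$ and the sites are independent and uniform on $\mathcal X$. Here the conclusion holds with probability at least $1-me^{-d/8}$.
2. There are fewer than $e^{d/8}$ sites, and the targets may use any binary tree of height at most $1+\lceil\log_2d\rceil$.
3. There are fewer than $e^{d/8}$ sites and the tree is fixed, but any of the inputs $x_j$ may be replaced by $1-x_j$.

**Theorem 7** ***Sharpness of the Exponent $p/\beta$***
Let $T$ be the complete $p$-ary tree of height $L$, and let $0\le\beta\le1$. For any $m$ sites, there are $f_0,f_1\in\mathcal F$ with $\Lambda f_0=\Lambda f_1$ and

$$\|f_0-f_1\|_\infty\ge c(p,L)\,m^{-(\beta+2/L)/p},\qquad c(p,L)>0.$$

Any method using fixed sites, stable or not, thus needs at least a constant multiple of $\varepsilon^{-p/(\beta+2/L)}$ samples. No exponent below $p/\beta$ works for all heights. Taking $\beta=0$ shows that, for gates that are merely monotone and Lipschitz, no height-independent exponent exists.

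## 5 A Sparse Set of Data Sites

Fix the parameters of Theorem 2 and a target $f\in\mathcal F$. The sites will not depend on $f$. Write $\mathbf 1$ for a vector of ones and $|I|$ for the length of an interval. Inequalities between vectors are coordinatewise.

For any node $w$, let $D_w(t):=u_w(t\mathbf 1)$. This function is non-decreasing and $1$-Lipschitz. Since $D_w(0)\le u_w\le D_w(1)$,

$$\text{every value of }u_w\text{ is a value of }D_w. \tag{3}$$

A whole subtree can therefore be simulated by one variable.

Let $v$ be a gate with children $w_1,\dots,w_k$ and with $\ell\le L-1$ ancestors. The leaves are partitioned into the subtrees of $w_1,\dots,w_k$ and the subtrees hanging off the path from $v$ to the root. Let $\pi_v(s;c)\in\mathcal X$ be the point equal to $s_j$ on the subtree of $w_j$, and to the corresponding coordinate of $c$ on each hanging subtree. We call $c$ the *context*. Group it as $c=(c_1,\dots,c_\ell)$, where $c_j$ contains the coordinates attached to the $j$-th ancestor. Each $c_j$ has between $1$ and $p-1$ coordinates, so $(s,c)$ has at most $pL$.

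With $a_v(s):=g_v(D_{w_1}(s_1),\dots,D_{w_k}(s_k))$, we have $a_v(t\mathbf 1)=D_v(t)$ and

$$f(\pi_v(s;c))=F_c(a_v(s)),\qquad F_c:=h_\ell(\cdot,c_\ell)\circ\dots\circ h_1(\cdot,c_1). \tag{4}$$

Here $h_j(u,c_j)$ is the gate function of the $j$-th ancestor, with $u$ as its input from the path and with its other inputs supplied by the functions $D_w$. It is non-decreasing in all variables and $1$-Lipschitz. By (2),

$$|\partial_uh_j(u,c_j)-\partial_uh_j(u',c_j')|\le A\max\{|u-u'|,\|c_j-c_j'\|_\infty\}^\beta. \tag{5}$$

At the root, the context is empty and $F_c$ is the identity.

The *level* $\operatorname{lev}(t)$ of a dyadic rational $t\in[0,1]$ is the least $i\ge0$ with $2^it\in\mathbb Z$. The level of a vector is the sum of the levels of its coordinates. Let $\tau$ be the largest power of two not exceeding $\varepsilon/(2d)$, and put

$$N:=\frac p\beta\log_2\Big(q(4A)^L(2/\tau)^{1+1/q}\Big),\qquad \lambda:=2q\,2^L.$$

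Let $\Gamma_v$ be the set of dyadic pairs $(s,c)$ of level at most $N$. **The sites are the points $\pi_v(s;c)$, where $v$ is a gate and $(s,c)\in\Gamma_v$.**

Let $G:=\{0,\tau,2\tau,\dots,1\}$. Since $p\log_2(1/\tau)\le N$, the points $t\mathbf 1$ with $t\in G$ are sites. In particular, $m\ge|G|>d$.

**Lemma 8** ***Counting the Sites***
We have $m\le C^L\varepsilon^{-p/\beta-\delta}$ for some $C=C(p,\beta,A,\delta)$.

**Proof 8** There are two numbers of level $0$, and $2^{i-1}$ of level $i\ge1$. Hence

$$\sum_t2^{-(1+1/q)\operatorname{lev}(t)}=2+\frac1{2(2^{1/q}-1)}\le3q.$$

Taking products over coordinates gives $|\Gamma_v|\le(3q)^{pL}2^{(1+1/q)N}$. Since $2/\tau\le8d/\varepsilon$,

$$m\le d\,(3q)^{pL}\Big(q(4A)^L(8d/\varepsilon)^{1+1/q}\Big)^{(1+1/q)p/\beta}. \tag{6}$$

Now use $d\le p^L$ and $(1+1/q)^2p/\beta\le p/\beta+\delta$. ∎

The difficulty is that the effect of a gate may be visible only in a very thin, curved set of contexts. A full grid of contexts would put $L$ in the exponent of $1/\varepsilon$. The next lemma avoids this. An ancestor needs precise inputs only to the extent that it contracts the signal, and the total contraction is limited if the signal reaches the output.

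**Lemma 9** ***Rounding a Context Without Losing the Signal***
Let $H_0$ be a compact interval in the range of $u_v$, and let $c^*$ be a context with $\mu:=|F_{c^*}(H_0)|>0$. There is a dyadic context $c$ with

$$|F_c(H_0)|\ge2^{-\ell}\mu,\qquad \operatorname{lev}(c)\le\frac p\beta\log_2\frac{(4A)^\ell|H_0|}{\mu}.$$

**Proof 9** *Reference intervals.* Given $H_{j-1}$, cut $h_j(H_{j-1},c_j^*)$ into two equal closed halves. Let $H_j$ be a half whose image under the remaining maps $h_{j+1}(\cdot,c^*_{j+1}),\dots,h_\ell(\cdot,c^*_\ell)$ is longest. By induction, this image has length at least $2^{-j}\mu$. So all $H_j$ have positive length, and $|H_\ell|\ge2^{-\ell}\mu$. Put

$$\alpha_j:=\frac{|H_j|}{|H_{j-1}|}\le\frac12,\qquad b_j:=\Big\lceil\frac1\beta\log_2\frac A{\alpha_j}\Big\rceil,\qquad\rho_j:=2^{-b_j}.$$

Then $A\rho_j^\beta\le\alpha_j$. Suppose that an interval $I\subset[0,1]$ contains a translate of $H_{j-1}$ by at most $\rho_j$, and that $\|c_j-c_j^*\|_\infty\le\rho_j$. Integrating $\partial_uh_j$ over that translate and using (5),

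$$|h_j(I,c_j)|\ge2|H_j|-A\rho_j^\beta|H_{j-1}|\ge|H_j|. \tag{7}$$

*The induction.* Let $I_j=I_j(c_1,\dots,c_j)$ be the image of $H_0$ under the first $j$ maps in (4). Both endpoints of $I_j$ are non-decreasing, $1$-Lipschitz functions of $(c_1,\dots,c_j)$.

A *dyadic box* is a product of dyadic points and closed dyadic intervals in $[0,1]$. Its *cost* is the sum of the levels of the points, plus $i$ for each interval of length $2^{-i}$. Passing to a face does not increase the cost.

We construct dyadic boxes $E_j$ in the variables $(c_1,\dots,c_j)$, of dimension at most one and cost at most $p(b_1+\dots+b_j)$, such that

(i) $|I_j|\ge|H_j|$ at every point of $E_j$;

(ii) $I_j\supset H_j$ at some point of $E_j$.

For $j=0$, take the empty tuple.

Given $E_{j-1}$, choose a dyadic sub-box $E'$ of diameter at most $\rho_j$ containing the point in (ii). This can be done at an additional cost of at most $b_j$. Throughout $E'$,

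$$\min I_{j-1}\le\min H_{j-1}+\rho_j,\qquad \max I_{j-1}\ge\max H_{j-1}-\rho_j,\qquad |I_{j-1}|\ge|H_{j-1}|.$$

So $I_{j-1}$ contains a translate of $H_{j-1}$ by at most $\rho_j$.

Let $Q$ be a dyadic cube of side $\rho_j$ containing $c_j^*$. Its cost is at most $(p-1)b_j$. By (7), we have $|I_j|\ge|H_j|$ throughout $E'\times Q$. At one point of this box, $I_j\supset h_j(H_{j-1},c^*_j)\supset H_j$. By monotonicity, the inequality $\min I_j\le\min H_j$ therefore holds at the lowest corner of the box, and $\max I_j\ge\max H_j$ holds at the highest corner.

Join these corners by a path along edges. At each point of the path, at least one of the two inequalities holds, since $|I_j|\ge|H_j|$. They define non-empty closed sets covering a connected path, so both hold at some point. Let $E_j$ be an edge containing that point. It satisfies (i), (ii), and the cost bound.

*Conclusion.* Take a vertex $c$ of $E_\ell$. By (i), $|F_c(H_0)|\ge|H_\ell|\ge2^{-\ell}\mu$. The product of the $\alpha_j$ telescopes, so

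$$\operatorname{lev}(c)\le p\sum_jb_j\le p\ell+\frac p\beta\log_2\frac{A^\ell|H_0|}{|H_\ell|}\le\frac p\beta\log_2\frac{(4A)^\ell|H_0|}\mu.\qquad∎$$

We must also round the inputs of $v$. A short interval $H_0$ makes this more expensive, but it makes the context cheaper by at least as much.

**Proposition 10** ***Every Noticeable Increase is Witnessed by Two Sites***
Suppose that, for some $s$, $t$, and $c^*$,

$$\Delta:=f(\pi_v(t\mathbf 1;c^*))-f(\pi_v(s;c^*))\ge\tau.$$

Then there are $s'\ge s$, $t'\le t$, and $c$ such that $(s',c),(t'\mathbf 1,c)\in\Gamma_v$ and

$$f(\pi_v(t'\mathbf 1;c))-f(\pi_v(s';c))\ge\Delta/\lambda.$$

**Proof 10** Put $a:=a_v(s)$ and $b:=a_v(t\mathbf 1)$. By (4), $a<b$ and $|F_{c^*}([a,b])|=\Delta$. Let $R:=(b-a)/2$ and $K:=(2/\tau)^{1/q}$. The $2q$ intervals

$$[a+RK^{-i},\,a+RK^{1-i}],\qquad[b-RK^{1-i},\,b-RK^{-i}],\qquad i=1,\dots,q,$$

cover $[a,b]$ except for two end pieces, each of length $RK^{-q}\le\tau/4$. Since $F_{c^*}$ is $1$-Lipschitz, the end pieces account for at most $\Delta/2$ of the increase. One of the listed intervals, $H_0$, therefore has $|F_{c^*}(H_0)|\ge\Delta/(4q)$. Its distance from $\{a,b\}$ is at least $|H_0|/K$.

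Let $n:=\lceil\log_2(K/|H_0|)\rceil$. Obtain $s'$ by rounding $s$ up, and $t'$ by rounding $t$ down, to multiples of $2^{-n}$. Since $a_v$ is $1$-Lipschitz, $[a_v(s'),a_v(t'\mathbf 1)]\supset H_0$.

Take $c$ from Lemma 9. The increase between the two rounded points is at least $2^{-\ell}\Delta/(4q)\ge\Delta/\lambda$. Both pairs have level at most

$$\frac p\beta\log_2\frac{2K}{|H_0|}+\frac p\beta\log_2\frac{4q(4A)^\ell|H_0|}{\tau}=\frac p\beta\log_2\Big(4q(4A)^\ell(2/\tau)^{1+1/q}\Big)\le N.\qquad∎$$

## 6 Designing a Network with Zero Training Error

Let $y\in\mathbb R^m$ be arbitrary, and regard it as a function on the sites. We do not try to identify the gates, which the data need not determine. Instead, we record how much the output can increase when the inputs $s$ of a gate are replaced by a common value $t$. For a gate $v$ with $k$ children, $s\in G^k$, and $t\in G$, set

$$P_v(s,t):=\max\ \operatorname{ReLU}\big(y(\pi_v(t'\mathbf 1;c))-y(\pi_v(s';c))\big). \tag{8}$$

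The maximum runs over $s'\ge s$, $t'\le t$, and $c$ with $(s',c),(t'\mathbf 1,c)\in\Gamma_v$. This set is non-empty, as it contains $s'=\mathbf 1$, $t'=0$, $c=0$.

A *labeling* $z$ assigns an element of $G$ to every node. Let $z_{{\rm ch}(v)}$ be the vector of labels of the children of $v$. Define

$$R_y(x):=\max_z\Big\{y(z_{\rm root}\mathbf 1)-\lambda\sum_{\text{gates }v}P_v(z_{{\rm ch}(v)},z_v)-\sum_{j=1}^d\operatorname{ReLU}(z_j-x_j)\Big\}. \tag{9}$$

There are exponentially many labelings, but the maximum can be taken one subtree at a time:

```
Def fit(y):
    Compute every table P_v by (8)       # the tables become biases
    Def R(x):
        For each leaf j and t in G:
            W_j(t) = -ReLU(t - x_j)
        For each gate v, after its children w_1,...,w_k, and t in G:
            W_v(t) = max over s in G^k of
                     W_{w_1}(s_1) + ... + W_{w_k}(s_k) - λ P_v(s,t)
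        Return max over t in G of y(t,...,t) + W_root(t)
    Return R
```

Finally, we correct the residuals. Let $\rho$ be half the least $\ell^1$ distance between sites, let $\varphi_i(x):=\operatorname{ReLU}(1-\|x-x^{(i)}\|_1/\rho)$, and put

$$S_y:=R_y+\sum_{i=1}^m\big(y_i-R_y(x^{(i)})\big)\varphi_i. \tag{10}$$

**Proposition 11** ***Exact Fitting and the Value of $\eta$***
The map $y\mapsto S_y$ satisfies parts (a) and (b) of Theorem 2.

**Proof 11** We have $\varphi_i(x^{(j)})=\delta_{i,j}$, so $\Lambda S_y=y$. The identities $\max\{a,b\}=a+\operatorname{ReLU}(b-a)$ and $|a|=\operatorname{ReLU}(a)+\operatorname{ReLU}(-a)$ turn the recursion and (10) into a ReLU network with $O(d|G|^{p+1}+dm)$ neurons, allowing skip connections. There are at most $d|G|^{p+1}$ table entries, each a maximum over at most $m^2$ pairs of sites. Since $d<|G|\le m$, part (a) follows.

Let $\theta:=\|y-y'\|_\infty$. Replacing $y$ by $y'$ changes each entry (8) by at most $2\theta$. Hence

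$$\|R_y-R_{y'}\|_\infty\le(1+2\lambda(d-1))\theta.$$

The functions $\varphi_i$ take values in $[0,1]$, and at most one is non-zero at any point. Therefore

$$\|S_y-S_{y'}\|_\infty\le\theta+2\|R_y-R_{y'}\|_\infty\le4\lambda d\,\theta=8qd\,2^L\theta.$$

Since $\theta=\|\Lambda S_y-\Lambda S_{y'}\|_\infty$, this also bounds $\eta$. ∎

## 7 Controlling the Approximation and Measurement Errors

It remains to show that (9) recovers $f$ on the whole cube, most of which may be far from every site.

**Proposition 12** ***The Network Recovers Every Monotone Composition***
If $f\in\mathcal F$ and $y=\Lambda f$, then $\|f-R_y\|_\infty\le d\tau$.

**Proof 12** Fix $x\in\mathcal X$.

*No labeling overestimates.* Given $z$, start from the point $(z_1,\dots,z_d)$. Since $f$ is monotone and $1$-Lipschitz,

$$f(z_1,\dots,z_d)\le f(x)+\sum_j\operatorname{ReLU}(z_j-x_j).$$

Visit the gates so that each comes after its children. On visiting $v$, overwrite all coordinates below $v$ by $z_v$. Just before this step, the current point equals $z_w$ on the subtree of each child $w$.

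By (3), some context $c^*$ reproduces the current outputs of all subtrees hanging off the path from $v$ to the root. The step therefore changes the value of $f$ by exactly

$$\Delta=f(\pi_v(z_v\mathbf 1;c^*))-f(\pi_v(z_{{\rm ch}(v)};c^*)).$$

Either $\Delta<\tau$, or Proposition 10 gives $\Delta\le\lambda P_v(z_{{\rm ch}(v)},z_v)$. In both cases, $\Delta\le\tau+\lambda P_v(z_{{\rm ch}(v)},z_v)$. The process ends at $z_{\rm root}\mathbf 1$. Summing over the steps shows that the expression in (9) is at most $f(x)+(d-1)\tau$.

*One labeling is accurate.* Let $z_j$ be $x_j$ rounded down to $G$. Working upward, let $z_v$ be the largest $t\in G$ with $D_v(t)\le a_v(z_{{\rm ch}(v)})$. The value $t=0$ qualifies by monotonicity. We have

$$D_v(z_v)\ge a_v(z_{{\rm ch}(v)})-\tau. \tag{11}$$

For $z_v<1$ this follows from maximality and the Lipschitz bound, and for $z_v=1$ from monotonicity.

If $s'\ge z_{{\rm ch}(v)}$ and $t'\le z_v$, then $D_v(t')\le a_v(s')$. Every $F_c$ is non-decreasing, so $P_v(z_{{\rm ch}(v)},z_v)=0$. The leaf penalties vanish as well.

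The gates are monotone and $1$-Lipschitz. Thus (11) and induction give $D_v(z_v)\ge u_v(x)-(i+1)\tau$ whenever the subtree of $v$ has height $i$. At the root,

$$R_y(x)\ge f(z_{\rm root}\mathbf 1)\ge f(x)-(L+1)\tau\ge f(x)-d\tau.\qquad∎$$

**Proof 2** Lemma 8 counts the sites, and Proposition 11 gives (a) and (b). For $y=\Lambda f$, Proposition 12 bounds every residual in (10) by $d\tau$. Hence $\|f-S_y\|_\infty\le2d\tau\le\varepsilon$, which is (c). ∎

For arbitrary measurement errors, (b) and (c) give

$$\|f-S_y\|_\infty\le\varepsilon+8qd\,2^L\|y-\Lambda f\|_\infty\qquad\text{for all }f\in\mathcal F.$$

At the price of a larger, but still dimension-free, exponent, the stability constant can be brought close to the lower bound of Theorem 4.

**Corollary 13** ***Nearly Linear $\eta$ Suffices***
Let $T$ be a complete binary tree, and fix $\beta\in(0,1]$, $A\ge1$, and an integer $j\ge1$. There is $C=C(j,\beta,A)$ such that conclusions (a) and (c) of Theorem 2 can be achieved with

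$$\eta\le C\,d^{1+1/j},\qquad m\le d^{\,C}\varepsilon^{-2^j/\beta-1}.$$

**Proof 13** Merge the layers in groups of $j$. The new tree has height $\lceil L/j\rceil$, and its gates have at most $2^j$ inputs. They are monotone and $1$-Lipschitz. Each of their partial derivatives is a product of at most $j$ factors with values in $[0,1]$ and Hölder constant $A$. So (2) holds with $jA$ in place of $A$. Apply Theorem 2 with $\delta=1$, noting that $2^{\lceil L/j\rceil}\le2d^{1/j}$. ∎

The normalization in (2) affects only the prefactor of $m$. Suppose instead that $\sum_j\partial_jg_v\le B$, where $B\ge1$. Multiply the output of each gate with $\ell$ ancestors by $B^{\ell-L}$. The resulting gates represent $B^{-L}f$. They satisfy (2), with $AB^L$ in place of $A$, on the product of the ranges of their inputs, which is the only place the proofs evaluate them. By (6), Theorem 2 then holds with $C^{L^2}$ in place of $C^L$, and with the same exponent and the same bound on $\eta$.

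## 8 Future Work

Theorem 2 requires a known tree, known directions of monotonicity, and designed sites. Proposition 6 shows that none of these can simply be dropped. The polynomial prefactors are large, and we make no claim about practical performance. Three questions remain open.

1. For balanced binary trees, can $\eta=O(d)$ be achieved together with an exponent arbitrarily close to $2/\beta$?
2. For gates of smoothness $r>2$, is the optimal height-independent exponent $p/(r-1)$? Lemma 9 uses only the Hölder continuity of first derivatives.
3. What should replace monotonicity when gates have vector-valued outputs? Both (3) and the path argument in Lemma 9 use the order of the real line.

## 9 Conclusion

The certificate (1) is compatible with high dimension. For monotone compositions on balanced trees, it holds for a class of deep ReLU networks with polynomial data, fitting time, and stability constant, whereas vector spaces need exponential dimension. Two costs are unavoidable: $\eta$ must grow at least linearly in $d$, and unlimited depth costs one derivative in the rate.

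## Appendix A. Supplementary Proofs on the Obstructions

**Proof 5** We use an orthogonality argument of the kind found in Barron (1993). For $k\in\{1,\dots,J\}^d$, put $n:=\sum_jk_j$. Weighted averages compute $\langle k,x\rangle/n$ on any tree. Compose the root gate with

$$\psi(t):=\frac t2+\frac{1-\cos(2\pi nt)}{(2\pi n)^2}.$$

This function maps $[0,1]$ into itself, with $0\le\psi'\le1$ and $|\psi''|\le1$. So the composition belongs to $\mathcal F$.

We may assume that $V$ has finite dimension. Let $V'$ be its sum with the affine functions. The functions $e_k(x):=\sqrt2\cos(2\pi\langle k,x\rangle)$ are orthonormal in $L^2(\mathcal X)$, and each is within distance

$$\sqrt2\,(2\pi dJ)^2(9dJ)^{-2}<1/\sqrt2$$

of $V'$. If $\Pi$ is the orthogonal projection onto $V'$, then $\dim V'\ge\sum_k\|\Pi e_k\|_{L^2}^2\ge J^d/2$. ∎

**Proof 6** For $\omega\in\{0,1\}^d$, define

$$b_\omega(x):=\frac12\operatorname{ReLU}\Big(\frac14-\frac{\|x-\omega\|_1}d\Big)^2,\qquad f_0(x):=\frac1{2d}\sum_jx_j.$$

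Then $\|b_\omega\|_\infty=1/32$. If one of $x$ and $\omega$ is fixed and the other is uniformly random, $\|x-\omega\|_1$ is a sum of $d$ independent $[0,1]$-valued variables of mean $1/2$. By Hoeffding's inequality, $b_\omega(x)\ne0$ with probability at most $e^{-d/8}$.

For the first item, use $f_0$ and $f_0+b_{\mathbf 1}$. Both are admissible functions of the coordinate average, so they belong to $\mathcal F$.

For the other items, a union bound gives an $\omega$ with $\Lambda b_\omega=0$. For the third item, use $0$ and $b_\omega$, since $b_\omega$ is obtained from $b_{\mathbf 1}\in\mathcal F$ by reflecting variables.

For the second item, use $f_0$ and $f_0+b_\omega$. Let $\theta$ be the proportion of ones in $\omega$. Compute, on balanced subtrees, the averages $a$ and $b$ of the coordinates with $\omega_j=1$ and $\omega_j=0$. The root gate

$$\frac{\theta a+(1-\theta)b}2+\frac12\operatorname{ReLU}\Big(\theta a+(1-\theta)(1-b)-\frac34\Big)^2$$

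satisfies (2) and produces $f_0+b_\omega$. If one group is empty, this expression is univariate and can be absorbed into the top gate of the other group. ∎

**Proof 7** Let $r:=\lceil L/2\rceil$. Choose a path from the root to a leaf and use its lowest $2r-1$ gates. Every other gate forwards one input, namely the input from the path if it lies on the path. The subtrees hanging off the path then supply distinct coordinates of $x$. We use $pr$ coordinates in all:

$$s\in[0,1]^p,\qquad w_i\in[0,1],\quad c_i\in[0,1]^{p-1}\qquad(i=2,\dots,r).$$

Let $J:=\lfloor m^{1/(pr)}\rfloor+1$, and divide $[0,1]^{pr}$ into $J^{pr}>m$ equal cubes. One of them has no projected site in its interior. Mark the coordinates of its center with stars, and put $\theta:=1/(12J)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $X(t):=\int_0^t\chi$. For a vector $a$, let $\chi(a):=\prod_j\chi(a_j)$, and let $\bar a$ be the average of its coordinates. For $\sigma\in\{0,1\}$ and $i=2,\dots,r$, define

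$$o_1^\sigma:=\frac{1+\bar s}4+\sigma\kappa\theta^{1+\beta}\chi\Big(\frac{s-s^*}\theta\Big),\qquad u_i^\sigma:=\frac{o_{i-1}^\sigma+w_i}2,$$

$$o_i^\sigma:=\frac{1+\bar c_i}4+\kappa\theta^{1+\beta}X\Big(\frac{u_i^\sigma-u_i^*}\theta\Big)\chi\Big(\frac{c_i-c_i^*}\theta\Big).$$

Here $u_i^*$ is the value of $u_i^0$ at the starred point. Put $f_\sigma:=o_r^\sigma$.

The first derivatives of the perturbation terms, and their $\beta$-Hölder constants, are at most $C(p)\kappa$. The derivative with respect to $u_i^\sigma$ is non-negative. The linear terms have slope at least $1/(4p)$ in each remaining variable. So all gates are admissible for a sufficiently small $\kappa=\kappa(p)\le1/4$, and $f_0,f_1\in\mathcal F$.

At the starred point, the two values of $o_1$ differ by $\kappa\theta^{1+\beta}$. Each later stage multiplies the difference by $\kappa\theta^\beta/2$, because the argument of $X$ stays in $[0,1]$, where $X(t)=t$. Since $\theta\ge m^{-1/(pr)}/24$,

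$$\|f_1-f_0\|_\infty\ge2(\kappa/2)^r\theta^{1+\beta r}\ge c(p,L)\,m^{-(\beta+1/r)/p}\ge c(p,L)\,m^{-(\beta+2/L)/p}.$$

Finally, suppose that $f_0(x)\ne f_1(x)$. Then $o_i^0\ne o_i^1$ for every $i$. This forces $\|s-s^*\|_\infty\le2\theta$ and $\|c_i-c_i^*\|_\infty\le2\theta$. It also forces the segment between $u_i^0$ and $u_i^1$ to meet $[u_i^*-2\theta,u_i^*+2\theta]$.

By the first two facts, both values $o_{i-1}^\sigma$ are within $\theta/2+2\kappa\theta\le\theta$ of the value of $o_{i-1}^0$ at the starred point. The third then gives $|w_i-w_i^*|\le5\theta$. All $pr$ coordinates of $x$ are thus within $5\theta<1/(2J)$ of the center, so $x$ is not a site. Hence $\Lambda f_0=\Lambda f_1$. ∎
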